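# Sharp Sample Thresholds for Efficient Misspecified Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear model is only $\varepsilon$-accurate, least squares can incur squared error $C\varepsilon^2$ on a target distribution whose density ratio to the source is $C$. Exhaustive search avoids the factor $C$, and what can be done in polynomial time was left open. We determine the best power of $C$ at every polynomial sample size away from a discrete set of thresholds, assuming for the lower bound that planted constraint satisfaction is hard. For each $k\ge2$ and fixed $\varepsilon$, a convex program attains error $O(C^{1/k}\varepsilon^2)$ from $\tilde O(d^{k-1/2})$ samples in dimension $d$. It needs no target data and no tail assumption on the covariates. With $d^{k+1/2-\gamma}$ samples, for any $\gamma>0$, no efficient estimator attains a smaller power of $C$. Removing the factor altogether takes $d^{\Theta(\log C)}$ samples.

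## 1 Introduction

Predictors are often used on inputs that were rare in their training data. The deployment distribution may be unknown at training time, as in offline reinforcement learning, where it depends on the policy that is eventually learned. The model class is also seldom exact. Each difficulty is mild on its own, but the two can multiply.

Amortila, Cao and Krishnamurthy (2024) made this precise. Suppose that some model is within $\varepsilon$ of the regression function everywhere, and that the target density is at most $C$ times the source density. That model has target error at most $\varepsilon^2$, yet least squares can have error $C\varepsilon^2$ even with infinite data. They call this *misspecification amplification*. For a finite class $\mathcal F$, their disagreement-based regression attains $17\varepsilon^2+O(C\log|\mathcal F|/n)$ from $n$ samples. It solves a nonconvex min-max problem over pairs of models, and they leave open the computational cost of avoiding amplification.

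In this work we answer that question for linear models in $\mathbb R^d$. Given $n=d^\kappa$ samples, the best factor in front of $\varepsilon^2$ that a polynomial-time estimator can guarantee is as follows, for large $C$.

| Sample exponent | Best amplification |
|---|---|
| $1<\kappa<3/2$ | $\Theta(C)$ |
| $3/2<\kappa<5/2$ | $\Theta(\sqrt C)$ |
| $k-1/2<\kappa<k+1/2$, for an integer $k\ge2$ | $\Theta_k(C^{1/k})$ |

The upper bounds are unconditional. The lower bounds assume the usual hardness threshold for planted constraint satisfaction problems, and they cover nonlinear predictors. In particular, the amplification of least squares is optimal among efficient methods until $n$ reaches about $d^{3/2}$.

Our estimator resembles the two-stage design of Lei, Hu and Lee (2021): form an unbiased statistic that is linear in the labels, then handle the worst case with a semidefinite program. Their program is built for one given target. Our main observation is that one tensor contains the importance-weighted statistics of all targets whose density ratio is the square of a form of a given degree. One program can guard against all of these targets together, and this protects against every other target as well.

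### 1.1 Related work

**Regression under covariate shift** is studied by Lei, Hu and Lee (2021), who compute minimax linear estimators by convex programming. They treat approximation error by post-processing importance-weighted least squares, which uses the density ratio and the target covariance. They also treat model shift as a bounded adversarial nuisance, and we treat misspecification in that way. Ma, Pathak and Wainwright (2023) give optimal rates for well-specified kernel regression. Adil and Błasiok (2025) give efficient algorithms that use target samples.

**Misspecification amplification** also arises in linear bandits (Lattimore, Szepesvári and Weisz, 2020), and spectral structure can reduce it for kernel methods (Maran and Szepesvári, 2026). The closest work is Amortila et al. (2024). To our knowledge, least squares has the best published polynomial-time guarantee in their setting when nothing more is assumed about the covariates.

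**Sum-of-squares relaxations** trade samples for robustness to outliers when the covariates have certifiably bounded moments (Hopkins and Li, 2018; Klivans, Kothari and Meka, 2018). We need no such assumption. From Barak and Moitra (2016) we take the approach of bounding the Rademacher complexity of a relaxed tensor norm. Our Cauchy–Schwarz step for odd orders comes from the refutation of random formulas (Coja-Oghlan, Goerdt and Lanka, 2007; Allen, O'Donnell and Witmer, 2015). Abascal, Guruswami and Kothari (2021) extend refutation to arbitrary hypergraphs with random signs, and our matrix normalization resembles the degree reweighting of Hsieh, Kothari and Mohanty (2023). For odd orders these last two works decompose the hypergraph. We have arbitrary real vectors, and we replace the decomposition by decoupling.

**Computational lower bounds on sample size** from clauses encoded as sparse vectors appear in Daniely, Linial and Shalev-Shwartz (2013). We use the planted model of Feldman, Perkins and Vempala (2015). Hiding a rare event by matching moments is familiar from Diakonikolas, Kane and Stewart (2017).

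## 2 Preliminary

**Notation and setup.** We observe $n\ge2$ independent source samples $(x_i,y_i)\in\mathbb R^d\times[-1,1]$, collected in $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$. The source and target covariate distributions are $p_S$ and $p_T$, and $f^*(x)=\mathbb E[y\mid x]$ is shared. An *instance* with parameters $C\ge1$ and $\varepsilon\in(0,1]$ satisfies $p_T\le C\,p_S$ and, for some $\beta^*\in\mathbb R^d$,
$$|x^\top\beta^*|\le1,\qquad |f^*(x)-x^\top\beta^*|\le\varepsilon\qquad p_S\text{-almost surely}.$$
The learner sees nothing from $p_T$. The risk of a predictor $f$ is
$$R_T(f)=\mathbb E_{x\sim p_T}\big(f(x)-f^*(x)\big)^2 .$$
We write $\|\cdot\|$ for the Euclidean and operator norms.

**Optimal amplification.** A learner is *efficient* if it runs in randomized polynomial time and returns a predictor that can be evaluated in polynomial time. For $\kappa>0$, let $A(C,\kappa)$ be the infimum of the numbers $A$ with the following property. For each fixed $\varepsilon$, some efficient learner given $\lceil d^\kappa\rceil$ samples has $\mathbb E R_T\le A\varepsilon^2$ on every instance, for all large $d$. The learner and its time bound may depend on $C$, $\kappa$ and $\varepsilon$.

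**Our meta-algorithm.** Fix an integer $k\ge1$.

- Step 1: Form $\hat T=\frac1n\sum_i y_i\,x_i^{\otimes(2k-1)}$, an unbiased estimate of $\mathbb E_{p_S}[f^*(x)\,x^{\otimes(2k-1)}]$.
- Step 2: Find the linear model and the small bounded perturbation that best explain $\hat T$, measured in a semidefinite relaxation of the worst case over targets.

**Outline.** Section 3 gives the estimator and its guarantee. Section 4 gives the matching lower bound. Complete proofs are in Appendices A and B.

## 3 Unknown covariate shift with approximation error

### 3.1 The estimator

**Warm-up: one test function.** Let $t(x)=x^\top(\beta^*-\hat\beta)$ be the error of a candidate $\hat\beta$. Suppose its residual $f^*(x)-x^\top\hat\beta$ is orthogonal to $t^{2k-1}$ in $L_2(p_S)$. Then $\mathbb E\,t^{2k}\le\varepsilon\,\mathbb E|t|^{2k-1}$, so $\mathbb E\,t^{2k}\le\varepsilon^{2k}$. Consequently
$$\mathbb E_{p_T}t^2\le\big(C\,\mathbb E_{p_S}t^{2k}\big)^{1/k}\le C^{1/k}\varepsilon^2 .$$
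The orthogonality condition is a normal equation of least squares with importance weight $(t^{k-1})^2$. Since $t$ is unknown, we must control all such equations at once. This is a tensor maximization, which we now relax.

**The relaxation.** Put $D=d^{k-1}$ and $\tilde x_i=x_i^{\otimes(k-1)}\in\mathbb R^D$. Introduce variables $a\in\operatorname{span}\{x_i\}$ and $w\in\operatorname{span}\{\tilde x_i\}$, and the linear forms
$$t_i=x_i^\top a,\qquad s_i=\tilde x_i^\top w .$$
Here $s_i^2$ plays the role of an importance weight. Call a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most four in $(a,w)$ *feasible* if $\tilde{\mathbb E}1=1$ and
$$\tilde{\mathbb E}[p^2]\ge0,\qquad \tilde{\mathbb E}[(1-t_i^2)\ell^2]\ge0,\qquad \tilde{\mathbb E}[(1-s_i^2)\ell^2]\ge0 \tag{1}$$
for all $i$, all $p$ of degree at most two and all affine $\ell$. Define
$$\mathcal K=\Big\{\big(\tilde{\mathbb E}[t_is_i^2]\big)_{i\le n}:\ \tilde{\mathbb E}\text{ feasible}\Big\},\qquad \|r\|_{\mathcal K}=\sup_{h\in\mathcal K}\frac{h^\top r}{n}.$$

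**Claim 3.1.** The set $\mathcal K$ is convex, symmetric and contained in $[-1,1]^n$. It contains $\big((x_i^\top v)^{2k-1}\big)_{i\le n}$ whenever $\|Xv\|_\infty\le1$.

**Algorithm:** Solve the following problem to additive accuracy $1/n$:
$$(\hat\beta,\hat b)\leftarrow\min_{\beta,\,b}\ \|y-X\beta-b\|_{\mathcal K}+\frac{\|b\|_\infty^{2k}}{2k}\qquad\text{s.t. }\ \|X\beta\|_\infty\le1,\ \ \|b\|_\infty\le1. \tag{2}$$
Return $\hat f_k(x)$, the value $x^\top\hat\beta$ clipped to $[-1,1]$.

The labels enter only through $\hat T$, because $\frac1n\sum_iy_i\tilde{\mathbb E}[t_is_i^2]=\langle\hat T,\tilde{\mathbb E}[a\otimes w\otimes w]\rangle$. The algorithm uses neither $C$ nor $\varepsilon$.

**Proposition 3.2.** Problem (2) is convex and can be solved to accuracy $1/n$ with $\operatorname{poly}(n,d,k)$ arithmetic operations.

### 3.2 Risk bound

Let $d_k=\max\{d,\,d^{k-1/2}\}$.

**Theorem 3.3 (Amplification $C^{1/k}$).** There is a universal constant $c$ such that, for all $k\ge1$, all $C\ge1$ and every source distribution as in Section 2,
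$$\mathbb E\sup_{p_T\le Cp_S}R_T(\hat f_k)\ \le\ C^{1/k}\left[9\varepsilon^2+c\left(\frac{d_k\log(nd)}{n}\right)^{1/(2k)}\right].$$
In particular, $A(C,\kappa)\le9C^{1/k}$ whenever $\kappa>\max\{1,\,k-1/2\}$.

The main step is to show that the relaxation cannot fit noise.

**Lemma 3.4 (Width of the relaxation).** Let $x_1,\dots,x_n$ be arbitrary, let $\eta$ be uniform on $\{\pm1\}^n$, and put $L=\log(2nD^2)$. Then
$$\mathbb E\|\eta\|_{\mathcal K}\le10\sqrt{d_kL/n}.$$

Flattening $\hat T$ into a $d^{k-1}\times d^k$ matrix would call for about $d^k$ samples. For $k\ge2$ the lemma saves a further factor $\sqrt d$, which is what makes the upper and lower bounds meet.

*Proof sketch of Lemma 3.4.* Cauchy–Schwarz removes the variable $a$ and leaves a quadratic form in the signs. We split the samples in two and condition on the signs of one part. The other part gives a random matrix sum $\sum_i\eta_iA_i$ acting on $w\otimes w$. For arbitrary covariates, its variance $\sum_iA_i^2$ can have a large operator norm. We therefore normalize by the variance and evaluate it only against $\tilde{\mathbb E}$. The last constraint in (1) then removes one tensor factor, and what remains is a matrix sum with small variance. Appendix A.2 has the full proof.

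## 4 Near-optimality among efficient estimators

### 4.1 The hardness assumption

For $S\subseteq[m]$ write $\chi_S(z)=\prod_{\ell\in S}z_\ell$. A distribution $\Lambda$ on $\{\pm1\}^m$ is *$q$-wise uniform* if $\hat\Lambda(S):=\mathbb E_\Lambda\chi_S$ vanishes for $1\le|S|\le q$.

A *clause* is a pair $(j,\sigma)\in[N]^m\times\{\pm1\}^m$. In the *null model*, clauses are independent and uniform. In the *planted model*, a uniform $u\in\{\pm1\}^N$ is drawn once. For each clause we then draw $j$ uniformly and $z\sim\Lambda$ independently, and set $\sigma_\ell=z_\ell u_{j_\ell}$.

**Hypothesis 4.1 (Planted constraint satisfaction).** Fix $k\ge1$, $\gamma>0$, and a $2k$-wise uniform $\Lambda$ with full support. No randomized polynomial-time algorithm given $N^{k+1/2-\gamma}$ clauses distinguishes the two models with both error probabilities tending to zero as $N\to\infty$.

This is the decision form, with independent indices, of the threshold that Feldman, Perkins and Vempala (2015) establish for statistical algorithms. Kothari, Mori, O'Donnell and Witmer (2017) prove the corresponding sum-of-squares lower bound for refutation. Full support excludes attacks by Gaussian elimination. As evidence for the exact form we use, we include the standard low-degree calculation (see Kunisky, Wein and Bandeira, 2019).

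**Proposition 4.2.** In the setting of Hypothesis 4.1, let $F$ be a sum of functions that each depend on at most $N^{\gamma/(2k+1)}$ clauses. Then, uniformly over such $F$,
$$|\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F|\le o(1)\sqrt{\operatorname{Var}_{\rm null}F}.$$

### 4.2 Lower bound

**Theorem 4.3 (Matching lower bound).** Assume Hypothesis 4.1. Let $k\ge1$ be an integer, let $\kappa<k+1/2$, and put $m_0=\max\{(C/4)^{1/k},\log_2C\}$. If $m_0\ge1024k$, then
$$A(C,\kappa)\ge\frac{m_0}{1024k}.$$

*Proof sketch of Theorem 4.3.* Each clause becomes a sparse covariate, and the linear model is half the average of its $m$ literals. A typical average has size $m^{-1/2}$. A BCH code lets us put mass of order $m^{-k}$ on clauses whose literals all agree, without changing any moment up to order $2k+1$. These clauses form the target, so $C$ is of order $m^k$. A perturbation of size $\varepsilon=\sqrt{8k/m}$ erases all correlations with the label up to order $2k$. A learner with small constant target error would reveal the planted assignment. The amplification is therefore at least of order $\varepsilon^{-2}$, which is of order $C^{1/k}/k$. Appendix B has the full proof.

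**Corollary 4.4.** Assume Hypothesis 4.1.

(a) If $\kappa>1$, $k-1/2<\kappa<k+1/2$ and $C\ge(4096k)^k$, then
$$\frac{C^{1/k}}{4096k}\le A(C,\kappa)\le9\,C^{1/k}.$$

(b) For each fixed $A_0\ge25$, we have $\inf\{\kappa:A(C,\kappa)\le A_0\}=\Theta(\log C)$ as $C\to\infty$.

*Proof.* Part (a) follows from the two theorems, since $m_0\ge C^{1/k}/4$. For the upper bound in (b), take $k=\lceil\ln C\rceil$, so that $9C^{1/k}\le9e<25$. For the lower bound, take $k=\lceil\kappa\rceil$. If $A(C,\kappa)\le A_0$, Theorem 4.3 forces $\log_2C\le m_0\le1024kA_0$. ∎

**Remark 4.5 (The obstacle is computational).** The hard instances have $\|x\|_1=1$ and $\beta^*\in\{\pm\frac12\}^d$. They fit the framework of Amortila et al. (2024) with $|\mathcal F|=2^d$. Their estimator therefore attains error $18\varepsilon^2$ on these instances from $O(Cd/\varepsilon^2)$ samples.

## 5 Conclusion

We determined how far polynomial-time learners can reduce misspecification amplification for linear models, conditionally on Hypothesis 4.1 for the lower bounds. The best power of $C$ is a step function of the sample exponent, with jumps at $3/2,5/2,\dots$. One family of convex programs attains every step.

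Three finer questions remain. We have not optimized the dependence of the sample size on $\varepsilon$, which is $\varepsilon^{-4k}$ up to logarithms. We do not resolve logarithmic factors at the thresholds. The constants in Corollary 4.4(a) differ by a factor of order $k$.

## A Omitted proofs for the estimator

We use three published results.

- **Optimal design** (Kiefer and Wolfowitz, 1960). If $v_1,\dots,v_n$ span a space of dimension $q$, there is a probability vector $p$ with $v_i^\top(\sum_jp_jv_jv_j^\top)^{-1}v_i\le q$ for all $i$. The inverse is taken on the span.
- **Matrix Khintchine inequality** (Tropp, 2015, Theorem 4.1.1). For fixed $q_1\times q_2$ matrices $M_i$ and independent uniform signs $\eta_i$, we have $\mathbb E\|\sum_i\eta_iM_i\|\le\sqrt{2V\log(q_1+q_2)}$, where $V=\max\{\|\sum_iM_iM_i^\top\|,\|\sum_iM_i^\top M_i\|\}$.
- **VC inequality** (Vershynin, 2018, Theorem 8.3.23). Let $\Delta_n$ be the largest absolute difference between the empirical and true probabilities of an open halfspace in $\mathbb R^d$. Then $\mathbb E\Delta_n\le c_0\sqrt{d/n}$ for a universal $c_0$.

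### A.1 The convex program

We record three consequences of (1). First, the Cauchy–Schwarz inequality $(\tilde{\mathbb E}[p^\top q])^2\le\tilde{\mathbb E}\|p\|^2\,\tilde{\mathbb E}\|q\|^2$ holds for vectors $p,q$ of polynomials of degree at most two. Second, $\tilde{\mathbb E}[p^\top Mp]\ge0$ for such $p$ and any $M\succeq0$. Third, for all $i,j$,
$$\tilde{\mathbb E}[s_i^2s_j^2]\le\tilde{\mathbb E}[s_j^2]\le1, \tag{3}$$
and the same holds with either factor, or both, replaced by the corresponding $t$.

**Proof of Claim 3.1.** The constraints are linear in $\tilde{\mathbb E}$, which gives convexity. The substitution $a\mapsto-a$ gives symmetry. Cauchy–Schwarz and (3) give $|\tilde{\mathbb E}[t_is_i^2]|\le1$.

Now let $\|Xv\|_\infty\le1$. Let $a$ and $w$ be the projections of $v$ and $v^{\otimes(k-1)}$ onto the two spans. At this point $t_i=x_i^\top v$ and $s_i=(x_i^\top v)^{k-1}$ lie in $[-1,1]$. Evaluation at the point is therefore feasible, and it gives the stated vector. ∎

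**Proof of Proposition 3.2.** The vectors $(t_i)$ and $(s_i)$ range over the column spaces of $X$ and of the $n\times n$ matrix $[(x_i^\top x_j)^{k-1}]$. Use orthonormal bases of these spaces as coordinates. There are then at most $2n$ variables, and (1) is a system of linear matrix inequalities of size $\operatorname{poly}(n)$.

By (3) and Cauchy–Schwarz, every moment is at most $n^2$ in absolute value. The moments of independent coordinates, uniform on $[-\frac1{2\sqrt n},\frac1{2\sqrt n}]$, are strictly feasible with margin $1/\operatorname{poly}(n)$. So $\|r\|_{\mathcal K}$ and a near-maximizing $h$ can be computed to any inverse polynomial accuracy by semidefinite programming.

In the variables $(X\beta,b)$, the objective of (2) is convex and $O(1)$-Lipschitz. Its domain is an explicit polytope of diameter $O(\sqrt n)$. The near-maximizers $h$ supply approximate subgradients, so the projected subgradient method reaches accuracy $1/n$ in polynomially many steps. ∎

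### A.2 Width of the relaxation

**Proof of Lemma 3.4.** We may assume that some $x_i\ne0$, since otherwise $\mathcal K=\{0\}$. All suprema below are over feasible $\tilde{\mathbb E}$.

*Change of coordinates.* Let $p$ be an optimal design for the $x_i$. Put $\mu_i=p_i+1/n$, $H=\sum_i\mu_ix_ix_i^\top$ and $\phi_i=H^{-1/2}x_i$. Rename $H^{1/2}a$ as $a$, which preserves (1). Then
$$t_i=\phi_i^\top a,\qquad\|\phi_i\|^2\le d,\qquad\sum_i\phi_i\phi_i^\top\preceq nI,\qquad\|a\|^2=\sum_i\mu_it_i^2 .$$
The same construction for the $\tilde x_i$, with its own design, gives vectors $\psi_i$ with
$$s_i=\psi_i^\top w,\qquad\|\psi_i\|^2\le D,\qquad\sum_i\psi_i\psi_i^\top\preceq nI .$$
Each set of weights sums to two, so (3) yields
$$\tilde{\mathbb E}\|a\|^2\le2,\qquad\tilde{\mathbb E}\|w\|^2\le2,\qquad\tilde{\mathbb E}\|w\|^4\le4. \tag{4}$$

*Cauchy–Schwarz and decoupling.* We have $\sum_i\eta_it_is_i^2=a^\top\sum_i\eta_is_i^2\phi_i$. By Cauchy–Schwarz, (3) and (4),
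$$n^2\|\eta\|_{\mathcal K}^2\le2(nd+Z),\qquad Z=\sup\sum_{i\ne j}\eta_i\eta_j\,\phi_i^\top\phi_j\;\tilde{\mathbb E}[s_i^2s_j^2]. \tag{5}$$
For $J\subseteq[n]$, define $Z_J$ in the same way with the sum restricted to $i\notin J$ and $j\in J$. A uniformly random $J$ keeps each ordered pair with probability $1/4$. Hence $Z\le4\,\mathbb E_JZ_J$. It remains to bound $\mathbb EZ_J$ for a fixed $J$.

*The signs outside $J$.* Condition on $(\eta_j)_{j\in J}$. For $i\notin J$ define the symmetric matrices
$$Q_i=\sum_{j\in J}\eta_j\,(\phi_i^\top\phi_j)\,\psi_j\psi_j^\top,\qquad A_i=\psi_i\psi_i^\top\otimes Q_i .$$
With $W=w\otimes w$ we have $W^\top A_iW=s_i^2\,w^\top Q_iw$, so
$$Z_J=\sup\tilde{\mathbb E}\Big[W^\top\Big(\sum_{i\notin J}\eta_iA_i\Big)W\Big].$$
Let $G$ be the matrix obtained by stacking the $Q_i$ vertically. If $G=0$, or if $J$ is empty or all of $[n]$, then $Z_J=0$. Otherwise put
$$\lambda=\sqrt{D/2}\,\|G\|,\qquad\Omega=\lambda I+\lambda^{-1}\sum_{i\notin J}A_i^2,\qquad B_i=\Omega^{-1/2}A_i\Omega^{-1/2}.$$
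These do not depend on the signs outside $J$. Since $\Omega^{-1}\preceq\lambda^{-1}I$,
$$\sum_{i\notin J}B_i^2\preceq\Omega^{-1/2}\Big(\lambda^{-1}\sum_{i\notin J}A_i^2\Big)\Omega^{-1/2}\preceq I .$$
By the matrix Khintchine inequality, $Y=\|\sum_{i\notin J}\eta_iB_i\|$ has conditional expectation at most $\sqrt{2L}$. Moreover $\sum_{i\notin J}\eta_iA_i\preceq Y\Omega$, and therefore $Z_J\le Y\sup\tilde{\mathbb E}[W^\top\Omega W]$.

Apply the last constraint of (1) with $\ell$ equal to each coordinate of $Q_iw$. This gives
$$\tilde{\mathbb E}[W^\top A_i^2W]=\|\psi_i\|^2\,\tilde{\mathbb E}\big[s_i^2\|Q_iw\|^2\big]\le D\,\tilde{\mathbb E}\|Q_iw\|^2 .$$
Summing over $i\notin J$ gives at most $D\,\tilde{\mathbb E}\|Gw\|^2\le2D\|G\|^2$. Together with (4),
$$\tilde{\mathbb E}[W^\top\Omega W]\le4\lambda+2D\|G\|^2/\lambda=4\sqrt{2D}\,\|G\| .$$
Taking expectations, first outside $J$ and then inside,
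$$\mathbb EZ_J\le8\sqrt{DL}\;\mathbb E\|G\|. \tag{6}$$

*The signs inside $J$.* Write $G=\sum_{j\in J}\eta_jG_j$, where $G_j=g_j\otimes\psi_j\psi_j^\top$ and $g_j$ is the column vector $(\phi_i^\top\phi_j)_{i\notin J}$. We have $\|g_j\|^2\le n\|\phi_j\|^2\le nd$. Hence
$$\sum_jG_j^\top G_j=\sum_j\|g_j\|^2\|\psi_j\|^2\,\psi_j\psi_j^\top\preceq n^2dD\,I,$$
$$\sum_jG_jG_j^\top=\sum_j\|\psi_j\|^2\,g_jg_j^\top\otimes\psi_j\psi_j^\top\preceq ndD\;I\otimes\sum_j\psi_j\psi_j^\top\preceq n^2dD\,I .$$
The two dimensions of $G$ sum to at most $(n+1)D\le2nD^2$. The matrix Khintchine inequality gives $\mathbb E\|G\|\le n\sqrt{2dDL}$.

By (6), $\mathbb EZ\le32\sqrt2\,LnD\sqrt d\le46\,Lnd_k$. Since $L\ge1$ and $d\le d_k$, (5) gives $\mathbb E\|\eta\|_{\mathcal K}^2\le94\,Ld_k/n$. Jensen's inequality completes the proof. ∎

### A.3 Risk bound

**Proof of Theorem 3.3.** Write $y=X\beta^*+b^*+\xi$, where $b_i^*=f^*(x_i)-x_i^\top\beta^*$ and $\xi_i=y_i-f^*(x_i)$.

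*Noise.* Condition on $X$, and let $y'$ be a conditionally independent copy of $y$. By Jensen's inequality and symmetry, $\mathbb E\|\xi\|_{\mathcal K}\le\mathbb E\|(\eta_i(y_i-y_i'))_i\|_{\mathcal K}$. The map $v\mapsto\mathbb E_\eta\|(\eta_iv_i)_i\|_{\mathcal K}$ is convex, so its maximum on $[-2,2]^n$ is attained at a vertex. Lemma 3.4 then gives
$$\mathbb E\|\xi\|_{\mathcal K}\le20\sqrt{d_kL/n}. \tag{7}$$

*Error on the sample.* Put $\delta=X(\hat\beta-\beta^*)/2\in[-1,1]^n$ and $M=\frac1n\sum_i\delta_i^{2k}$. With $\hat r=y-X\hat\beta-\hat b$ we have
$$2\delta=b^*-\hat b+\xi-\hat r .$$
By Claim 3.1, both $(\delta_i^{2k-1})_i$ and its negative lie in $\mathcal K$. Taking the inner product with this vector gives
$$2M\le\big(\varepsilon+\|\hat b\|_\infty\big)\frac1n\sum_i|\delta_i|^{2k-1}+\|\xi\|_{\mathcal K}+\|\hat r\|_{\mathcal K}.$$
Young's inequality states that $\alpha|\delta_i|^{2k-1}\le\frac{\alpha^{2k}}{2k}+(1-\frac1{2k})\delta_i^{2k}$ for $\alpha\ge0$. Applying it with $\alpha=\varepsilon$ and $\alpha=\|\hat b\|_\infty$,
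$$\frac Mk\le\Big(\|\xi\|_{\mathcal K}+\frac{\varepsilon^{2k}}{2k}\Big)+\Big(\|\hat r\|_{\mathcal K}+\frac{\|\hat b\|_\infty^{2k}}{2k}\Big).$$
The pair $(\beta^*,b^*)$ is feasible for (2), so the second bracket is at most the first plus $1/n$. Thus
$$M\le\varepsilon^{2k}+2k\|\xi\|_{\mathcal K}+k/n. \tag{8}$$

*Error on the source.* Let $g(x)=\min\{1,|x^\top(\hat\beta-\beta^*)|/2\}$, so that $g(x_i)=|\delta_i|$. For $0<\tau<1$, the set $\{g^{2k}>\tau\}$ is empty or a disjoint union of two open halfspaces. Integrating over $\tau$ gives $\mathbb E_{p_S}g^{2k}\le M+2\Delta_n$. By (7), (8) and the VC inequality,
$$\mathbb E\big[\mathbb E_{p_S}g^{2k}\big]\le\varepsilon^{2k}+c_1k\sqrt{d_kL/n} \tag{9}$$
for a universal $c_1$.

*Error on the target.* Since $|x^\top\beta^*|\le1$, clipping gives $|\hat f_k-f^*|\le\varepsilon+2g$ almost surely. For every $p_T\le Cp_S$,
$$R_T(\hat f_k)\le3\varepsilon^2+6\,\mathbb E_{p_T}g^2\le3\varepsilon^2+6\big(C\,\mathbb E_{p_S}g^{2k}\big)^{1/k}.$$
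The right side does not depend on $p_T$. Take expectations and apply (9), using that $v\mapsto v^{1/k}$ is concave and subadditive. The result is at most
$$9C^{1/k}\varepsilon^2+6C^{1/k}(c_1k)^{1/k}(d_kL/n)^{1/(2k)}.$$
Finally, $L\le2k\log(nd)$, and $(c_1k)^{1/k}(2k)^{1/(2k)}$ is bounded by a universal constant. If $n=\lceil d^\kappa\rceil$ with $\kappa>\max\{1,k-1/2\}$, the second term tends to zero as $d\to\infty$. This gives the bound on $A(C,\kappa)$. ∎

## B Omitted proofs for the lower bound

Let $U$ be the uniform distribution on $\{\pm1\}^m$, and let $\mathbf 1$ be the all-ones vector.

### B.1 Two constructions on the cube

The first is the dual BCH construction of Alon, Babai and Itai (1986).

**Lemma B.1.** Let $m\ge2$ be a power of two. There is a $(2k+1)$-wise uniform distribution $\nu$ on $\{\pm1\}^m$, invariant under $z\mapsto-z$, with $\nu(\mathbf 1)\ge\max\{1/(2m^k),\,2^{-m}\}$.

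*Proof.* Index the coordinates by $\alpha\in\mathbb F_m$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_2$. Draw $c_0\in\mathbb F_2$ and $c_1,\dots,c_k\in\mathbb F_m$ uniformly, and set
$$z_\alpha=(-1)^{c_0+\operatorname{Tr}(c_1\alpha+c_2\alpha^3+\dots+c_k\alpha^{2k-1})}.$$
The law $\nu$ of $z$ is uniform on a subgroup that contains $-\mathbf 1$ and has at most $2m^k$ elements. This gives the symmetry and the bound on $\nu(\mathbf 1)$.

For $S\subseteq\mathbb F_m$ let $P_q=\sum_{\alpha\in S}\alpha^q$, with $0^0=1$. Then $\mathbb E_\nu\chi_S=0$ unless $P_0=P_1=P_3=\dots=P_{2k-1}=0$. In that case $P_{2q}=P_q^2$ shows that $P_0,\dots,P_{2k}$ all vanish. Any $2k+1$ or fewer distinct vectors $(1,\alpha,\dots,\alpha^{2k})$ are linearly independent, by the Vandermonde determinant. So $S$ is empty or $|S|\ge2k+2$. ∎

**Lemma B.2.** There is an odd function $\omega:\{\pm1\}^m\to\mathbb R$ with $\|\omega\|_\infty\le\sqrt{8km}$ such that, for $|S|\le2k$, the coefficient $\mathbb E_U[\omega\chi_S]$ is $1$ if $|S|=1$ and $0$ otherwise.

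*Proof.* Let $p=\sum_{|S|\le2k}p_S\chi_S$ be real. With $\mathrm i^2=-1$, integrate $p$ against a Riesz product:
$$\Phi(\rho)=\mathbb E_U\Big[p(z)\prod_{\ell=1}^m(1+\mathrm i\rho z_\ell)\Big]=\sum_Sp_S(\mathrm i\rho)^{|S|}.$$
For real $\rho$ we have $|\Phi(\rho)|\le(1+\rho^2)^{m/2}\,\mathbb E_U|p|\le e^{m\rho^2/2}\,\mathbb E_U|p|$.

Put $R=\sqrt{2k/m}$ and $\Psi(\rho)=(1-\rho^2/R^2)^k\operatorname{Im}\Phi(\rho)$. This is a real polynomial of degree at most $4k$. On $[-R,R]$ we have $0\le(1-\rho^2/R^2)^k\le e^{-m\rho^2/2}$, so $|\Psi|\le\mathbb E_U|p|$ there.

Bernstein's inequality says that a polynomial of degree $q$ bounded by one on $[-R,R]$ has derivative at most $q/R$ in absolute value at zero. Hence
$$\Big|\sum_\ell p_{\{\ell\}}\Big|=|\Psi'(0)|\le\frac{4k}{R}\,\mathbb E_U|p|=\sqrt{8km}\;\mathbb E_U|p| .$$
By the Hahn–Banach theorem, the functional $p\mapsto\sum_\ell p_{\{\ell\}}$ extends to $L_1(U)$ with the same norm bound. It is therefore represented by a function bounded by $\sqrt{8km}$ with the required coefficients. Passing to the odd part preserves both properties. ∎

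### B.2 The reduction

**Proof of Theorem 4.3.** Let $m$ be the power of two with $m_0/2<m\le m_0$, and put $\varepsilon=\sqrt{8k/m}$. Then $m>512k$, $\varepsilon\le1/8$ and $\min\{4m^k,2^m\}\le C$.

Suppose that $A(C,\kappa)<m_0/(1024k)$. Since $m_0/(1024k)<m/(512k)$, some efficient learner with $\lceil d^\kappa\rceil$ samples has
$$\mathbb ER_T(\hat f)\le\frac{m}{512k}\,\varepsilon^2=\frac1{64} \tag{10}$$
on every instance with parameters $C,\varepsilon$ and large $d$. We may clip $\hat f$ to $[-1,1]$. We will use this learner to contradict Hypothesis 4.1. Throughout, $k$ and $m$ are constants and $N\to\infty$.

*The planting distribution.* With $\nu$ and $\omega$ from the two lemmas, define
$$\pi=\frac{U+\nu}2,\qquad f(z)=\frac1{2m}\sum_\ell z_\ell-\frac{\omega(z)\,U(z)}{2m\,\pi(z)},\qquad\Lambda(z)=\pi(z)\big(1+f(z)\big).$$
The distribution $\pi$ is symmetric and $(2k+1)$-wise uniform, and $\pi(\pm\mathbf 1)\ge1/C$. The function $f$ is odd. Since $U\le2\pi$, its second term is at most $\sqrt{8km}/m=\varepsilon$ in absolute value. Hence $|f|\le5/8$ and $f(\mathbf 1)\ge3/8$.

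For $|S|\le2k$, the function $\chi_S\sum_\ell z_\ell$ has degree at most $2k+1$, so it has the same mean under $\pi$ and $U$. Therefore
$$\mathbb E_\pi[f\chi_S]=\frac1{2m}\Big(\mathbb E_U\Big[\chi_S\sum_\ell z_\ell\Big]-\mathbb E_U[\omega\chi_S]\Big)=0 .$$
Thus $\Lambda$ is a $2k$-wise uniform probability distribution with full support. It is not uniform, because $\Lambda(\mathbf 1)\ne\Lambda(-\mathbf 1)$. Fix a nonempty $S_0$ with $\hat\Lambda(S_0)\ne0$.

*From clauses to samples.* Let $d=mN$, index the standard basis of $\mathbb R^d$ by $[m]\times[N]$, and put
$$x(j,\sigma)=\frac1m\sum_{\ell=1}^m\sigma_\ell\,e_{(\ell,j_\ell)}.$$
Given a clause $(j,\sigma)$, draw a uniform sign $y$ and output the sample $(x(j,y\sigma),\,y)$.

Fix a planted assignment $u$. The *pattern* of a covariate $x(j,\sigma')$ is $z=(\sigma'_\ell u_{j_\ell})_\ell$, which is a function of the covariate. In the output sample, $j$ is uniform and independent of $(z,y)$, and
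$$\Pr(z,y)=\tfrac12\Lambda(yz)=\pi(z)\,\frac{1+yf(z)}2 .$$
Hence $f^*(x)=f(z)$. For $\beta^*_{(\ell,q)}=u_q/2$ we have $x^\top\beta^*=\frac1{2m}\sum_\ell z_\ell$, which is within $\varepsilon$ of $f^*(x)$.

Let $p_T^\pm$ be the source distribution conditioned on $z=\pm\mathbf 1$. Both have density ratio at most $C$, so (10) applies to both. Let $F(z)$ be the mean of $\hat f$ at a covariate with pattern $z$ and uniform indices, averaged also over the training run. By (10) and Jensen's inequality, $|F(\pm\mathbf 1)-f(\pm\mathbf 1)|\le1/8$. Therefore
$$F(\mathbf 1)-F(-\mathbf 1)\ge\tfrac12. \tag{11}$$

*From the predictor to the assignment.* Draw a position $\ell\in[m]$ uniformly, and draw uniform indices and signs for the other positions. For $q\in[N]$, let $x^{q,\pm}$ be the covariate obtained by placing index $q$ and sign $\pm1$ at position $\ell$. Compute
$$v_q=\tfrac12\big(\hat f(x^{q,+})-\hat f(x^{q,-})\big)\in[-1,1],\qquad q\in[N].$$
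Let $\rho=u^\top v/N$. Let $\mathcal E$ be the event that the pattern is $+1$ at all positions before $\ell$ and $-1$ at all positions after $\ell$. It has probability $2^{1-m}$, independently of $\ell$, the indices and $\hat f$.

Let $z^{(\ell)}$ have its first $\ell$ entries equal to $+1$ and the rest equal to $-1$. The product $u_qv_q$ is half the change in $\hat f$ when the pattern at position $\ell$ goes from $-1$ to $+1$. So
$$\mathbb E[\rho\mid\ell,\mathcal E]=\tfrac12\big(F(z^{(\ell)})-F(z^{(\ell-1)})\big).$$
Averaging over $\ell$ telescopes, and (11) gives $\mathbb E[\rho\,1_{\mathcal E}]\ge2\rho_0$, where $\rho_0=2^{-m}/(4m)$. Since $\rho\le1$, we get $\Pr(\rho\ge\rho_0)\ge\rho_0$.

*The test.* Average $\prod_{\ell\in S_0}\sigma_\ell v_{j_\ell}$ over $N$ fresh clauses. Say that the trial passes if the average has absolute value at least $|\hat\Lambda(S_0)|\rho_0^m/2$.

Given $u$ and $v$, the terms are independent and lie in $[-1,1]$. Their mean is $\hat\Lambda(S_0)\rho^{|S_0|}$ in the planted model and zero in the null model. By Hoeffding's inequality, a null trial passes with probability $e^{-\Omega(N)}$. For every $u$, a planted trial passes with probability at least $\rho_0-e^{-\Omega(N)}$.

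Run $\lceil\log N\rceil$ trials on disjoint sets of clauses, retraining each time, and answer "planted" if any trial passes. Both error probabilities tend to zero. The procedure runs in polynomial time and uses
$$\big(\lceil(mN)^\kappa\rceil+N\big)\lceil\log N\rceil$$
clauses. Since $\max\{\kappa,1\}<k+1/2$, this is at most $N^{k+1/2-\gamma}$ for some $\gamma>0$ and all large $N$. This contradicts Hypothesis 4.1. ∎

### B.3 Low-degree bound

**Proof of Proposition 4.2.** Put $r=2k+1$ and $T=\lfloor N^{\gamma/r}\rfloor$, and let $n\le N^{r/2-\gamma}$ be the number of clauses. Given $u$, the likelihood ratio of one clause is $1+h_u$, where
$$h_u(j,\sigma)=\sum_{|S|\ge r}\hat\Lambda(S)\prod_{\ell\in S}\sigma_\ell u_{j_\ell}.$$
Under the null, $h_u$ has mean zero. With $\rho=u^\top u'/N$,
$$|\langle h_u,h_{u'}\rangle|=\Big|\sum_{|S|\ge r}\hat\Lambda(S)^2\rho^{|S|}\Big|\le2^m|\rho|^r .$$

Expand the full likelihood ratio as a sum over sets of clauses. Terms for different sets are orthogonal under the null, and terms involving more than $T$ clauses are orthogonal to $F$. By Cauchy–Schwarz, $(\mathbb E_{\rm planted}F-\mathbb E_{\rm null}F)^2$ is at most $\operatorname{Var}_{\rm null}F$ times
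$$\sum_{q=1}^T\binom nq\,\mathbb E_{u,u'}\langle h_u,h_{u'}\rangle^q\le\sum_{q=1}^T\Big(2^mn\,(rT/N)^{r/2}\Big)^q .$$
Here $u,u'$ are independent and uniform, and we used Khintchine's inequality $\mathbb E|\rho|^{p}\le(p/N)^{p/2}$ for $p\ge2$. The base of the last sum is at most $2^mr^{r/2}N^{-\gamma/2}$, so the sum tends to zero. ∎
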